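# A note on smooth monotone modifications of function estimators without loss of uniform accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rearranging an estimator of an increasing function on $[0,1]$ never increases its uniform error, but it can destroy differentiability. The smoothed rearrangement studied by Neumeyer (2007) needs a bandwidth and has additional error terms. We show that every continuously differentiable estimator has an increasing, continuously differentiable modification that needs no bandwidth and is at least as close, in supremum norm, to every increasing function. Hölder seminorms of order $s\in(1,2]$ grow by at most the factor $2^{s-1}$, which is optimal. If the target has smoothness $s>1$ and the estimator and its derivative converge uniformly at rates $h_n^s$ and $h_n^{s-1}$, both rates are inherited. A second modification retains smoothness up to order 3 on compact subintervals of $(0,1)$. Uniformly over Hölder balls, the orders 2 and 3 cannot be exceeded, even if the error may grow by a constant factor.

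MSC 2020: 62G05, 62G20, 41A29

KEYWORDS: derivative estimation, Hölder smoothness, monotonicity, rearrangement, uniform convergence

## 1 Introduction

Monotone curves are often estimated by correcting an unconstrained estimator. Correction by isotonic projection was analyzed by Mammen (1991) and Westling, van der Laan and Carone (2020). Mukerjee and Stern (1994) and Daouia and Park (2013) work with monotone envelopes. Rearrangements were used by Fougères (1997) for densities and by Dette, Neumeyer and Pilz (2006) for regression functions. For their limit theory see Anevski and Fougères (2019) and Dette, Kroll and Volgushev (2026). Projection, envelopes and plain rearrangement can all put corners into a smooth curve. Smooth constrained fits are obtained by Hall and Huang (2001), who reweight the data in a kernel estimator, and by Mammen, Marron, Turlach and Wand (2001), who project in Hilbert norms.

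Neumeyer (2007) asked how monotonization affects the uniform error of an arbitrary estimator. Let $g:[0,1]\to\mathbb R$ be increasing (by which we always mean nondecreasing), let $\hat g$ be an estimator and put $\delta=\|\hat g-g\|_\infty$. Part (a) of her Theorem 3.1 bounds the error of a truncated rearrangement $\hat g_I$ by $c\delta$, and the proof gives $c=5$. Part (b) concerns the smoothed version

$$\hat g_{SI}(z)=\hat g(0)+\int_{\hat g(0)}^{\hat g(1)}I\{\Psi(\hat g)(y)\le z\}\,dy,\qquad \Psi(\hat g)(y)=\int_0^1K\Big(\frac{y-\hat g(x)}{a_n}\Big)dx, \tag{1.1}$$

where $K$ is the distribution function of a kernel $k$ and $a_n$ is a bandwidth. For $g''$ bounded and $g'$ bounded away from zero, it states that

$$\|\hat g_{SI}-g\|_\infty\le c\big(\delta+\delta^2/a_n+\delta^3/a_n^3+a_n^2\big). \tag{1.2}$$

To describe what is now known, call an increasing function $u$ a *$C$-modification* of $f$ if

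$$\|u-g\|_\infty\le C\|f-g\|_\infty\quad\text{for every increasing } g:[0,1]\to\mathbb R.$$

The smallest possible constant is $C=1$. Using an inequality of Lorentz (1953), Chernozhukov, Fernández-Val and Galichon (2009, Proposition 1) showed that the rearrangement attains it, and does so in every $L^p$-norm. They note the same property for isotonic projection. Neither estimator is differentiable in general. For the smoothed rearrangement, the recent uniform results of Luo and Wu (2023) require a derivative bounded away from zero and a bandwidth of larger order than the error rate of $\hat g$, and they omit a boundary region.

We show that for $\hat g\in C^1[0,1]$ one need not choose between smoothness and the constant 1. We construct a continuously differentiable 1-modification $\hat g_S$. For this estimator the right hand side of (1.2) is replaced by $\delta$, and only monotonicity is assumed of $g$. The smoothness is quantitative: for instance, the Lipschitz constant of the derivative is at most doubled, and no 1-modification can guarantee less. We also bound the error of $\hat g_S'$ and determine the largest order of Hölder smoothness that can be retained. It is 2 on $[0,1]$ and 3 in the interior. No order above 1 can be retained by a 1-modification that also keeps the $L^p$-bounds of the rearrangement. Finally, we sharpen (1.2) for $\hat g_{SI}$ itself and correct it near the endpoints.

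The orders 2 and 3 have counterparts in monotone polynomial approximation. There a Jackson estimate holds with the second modulus of smoothness (DeVore, 1976) but not with the third (Shvedov, 1981); see Kopotun, Leviatan, Prymak and Shevchuk (2011). One order is gained when monotonicity is relaxed near the endpoints (Leviatan and Shevchuk, 1998). Those estimates involve unspecified multiples of the error, whereas our concern is $C=1$. Best uniform increasing approximations, including smooth ones, were studied by Ubhaya (1974), but in general they are only 2-modifications. Jiang and Luli (2026) consider the related problem of monotone interpolation with smallest curvature.

Section 2 describes the constructions. Section 3 contains the results and some applications, and Section 4 the proofs.

## 2 Smooth monotone modifications of function estimators

For continuous $f:[0,1]\to\mathbb R$ consider the increasing envelopes

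$$\underline f(x)=\min_{t\ge x}f(t),\qquad \overline f(x)=\max_{t\le x}f(t).$$

The 1-modifications of $f$ are exactly the increasing functions between $\underline f$ and $\overline f$ (Proposition 4.1). The envelopes may separate at a point where $f$ has positive slope. A differentiable modification must start from there with the same slope and then slow down in time. We give two ways to achieve this.

Call $f\in C^1[0,1]$ *regular* if $[0,1]$ is a finite union of intervals on which $f$ is strictly monotone. For regular $f$ put $v=\max(f',0)$ on $[0,1]$, and

$$v(t)=v(0)+\|f'\|_\infty|t|\quad(t<0),\qquad v(t)=v(1)+\|f'\|_\infty(t-1)\quad(t>1).$$

Extend $f$ continuously to $\mathbb R$ with $f'=v$ outside $[0,1]$. Then $f(\pm\infty)=\pm\infty$, and the envelopes on $[0,1]$ are unchanged. A *run* is a maximal open interval on which the extension is strictly increasing. There are finitely many runs, and their finite endpoints lie in $[0,1]$. The function $v$ is continuous, equals $f'$ on the runs and vanishes elsewhere.

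**The first modification.** If $f$ is increasing, let $S(f)=f$. Otherwise we select runs $(l_1,r_1),\dots,(l_N,r_N)$, starting with $l_1=-\infty$. Given $r_i<\infty$, consider the runs $(l,r)$ with $l>r_i$ and $f(l)<f(r_i)$. Let $(l_{i+1},r_{i+1})$ be the one with the largest value $f(r)$, the leftmost in case of ties. Stop when $r_N=\infty$.

For $i<N$ put $D_i=f(r_i)-f(l_{i+1})$, and define $p_i\in(l_i,r_i)$ and $q_i\in(l_{i+1},r_{i+1})$ by $f(p_i)=f(l_{i+1})$ and $f(q_i)=f(r_i)$. We shall see that

$$p_i<r_i<l_{i+1}<q_i\quad(i<N),\qquad q_i\le p_{i+1}\quad(i<N-1). \tag{2.1}$$

Thus $f$ climbs through the same range, of height $D_i$, on $[p_i,r_i]$ and on $[l_{i+1},q_i]$. The modification climbs half of this height on each interval. Let $w=v$ outside $\bigcup_i[p_i,q_i]$, and

$$w(x)=\begin{cases}\min\{v(t):x\le t\le\min(r_i,\,x+(x-\sigma_i)_+)\},&x\in[p_i,r_i],\\ 0,&x\in[r_i,l_{i+1}],\\ \min\{v(t):\max(l_{i+1},\,x-(\tau_i-x)_+)\le t\le x\},&x\in[l_{i+1},q_i].\end{cases}$$

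Here $\sigma_i\in[p_i,r_i]$ and $\tau_i\in[l_{i+1},q_i]$ are chosen so that

$$\int_{p_i}^{r_i}w(x)\,dx=\int_{l_{i+1}}^{q_i}w(x)\,dx=\frac{D_i}2. \tag{2.2}$$

Each integral is monotone in its parameter, so (2.2) can be solved by bisection. We define

$$S(f)(x)=f(p_1)+\int_{p_1}^xw(t)\,dt,\qquad x\in[0,1].$$

If $f\in C^1[0,1]$ is not regular, take nonconstant polynomials $f_\nu\to f$ in $C^1$ and let $S(f)$ be a limit point of $S(f_\nu)$ in $C^1$. All these steps are justified in Section 4.1. Our first estimator is $\hat g_S=S(\hat g)$.

**The second modification.** For higher smoothness we distribute the levels of $f$ among the runs by a partition of unity of Whitney's type. Let $f$ be a polynomial on $[0,1]$. If it is increasing, let $T(f)=f$. Otherwise extend it as above, and for $y\in Y=f([0,1])$ let $x_y$ be a minimizer of

$$x\mapsto\int_0^x(f(t)-y)\,dt,\qquad x\in\mathbb R.$$

This is the inverse process familiar from isotonic estimation (Groeneboom, 1985). Since $f$ is piecewise strictly monotone, $f-y$ changes sign from negative to positive at $x_y$. Hence $x_y$ lies in a run $R_y$. Let $e_y$ be a finite endpoint of $R_y$ for which $|f(e_y)-y|$ is smallest, and put $\rho_y=|f(e_y)-y|/4>0$.

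Choose a minimal finite cover of $Y$ by intervals $(y-\rho_y,y+\rho_y)$. Denote the centres by $y_i$, the runs by $R_i$ and the radii by $\rho_i$, numbered so that $\rho_1\ge\rho_2\ge\cdots$. The interval $Y_i=[y_i-2\rho_i,y_i+2\rho_i]$ is contained in $f(R_i)$. Let $t_i:Y_i\to R_i$ be the corresponding inverse of $f$.

Fix a $C^\infty$-function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and 0 outside $[-2,2]$. Put $\chi_i(z)=\chi((z-y_i)/\rho_i)$ and $\phi_i=\chi_i\prod_{\nu<i}(1-\chi_\nu)$, so that $\sum_i\phi_i=1$ on $Y$. We define

$$T(f)(x)=\min Y+\sum_i\int_{Y\cap Y_i}\phi_i(z)I\{t_i(z)\le x\}\,dz,\qquad x\in[0,1]. \tag{2.3}$$

For $f$ with a Hölder continuous second derivative, $T(f)$ is again defined as a limit (Section 4.4). Our second estimator is $\hat g_T=T(\hat g)$.

## 3 Main results and applications

Let $\omega(f,\cdot)$ denote the modulus of continuity of $f$ on $[0,1]$, and $\|f\|_J$ its supremum norm on an interval $J$. For $s=m+\alpha$ with an integer $m\ge1$ and $\alpha\in(0,1]$, put

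$$[f]_{s,J}=\sup_{x,x'\in J,\ x\ne x'}\frac{|f^{(m)}(x)-f^{(m)}(x')|}{|x-x'|^\alpha},\qquad [f]_s=[f]_{s,[0,1]}.$$

The value is $\infty$ if $f^{(m)}$ does not exist on $J$. In particular, $[f]_2$ is the Lipschitz constant of $f'$. We often use the Landau–Kolmogorov inequality: if $J$ has length $h$, then

$$\|f^{(j)}\|_J\le c_m\big(h^{-j}\|f\|_J+h^{s-j}[f]_{s,J}\big),\qquad 1\le j\le m. \tag{3.1}$$

It follows from Taylor's formula and the equivalence of norms on polynomials of degree at most $m$.

**Theorem 3.1** *Let $\hat g\in C^1[0,1]$ be any estimator. Then $\hat g_S$ is increasing and continuously differentiable, and the following statements hold.*

**(a)** *For every increasing $g:[0,1]\to\mathbb R$,*
$$\|\hat g_S-g\|_\infty\le\|\hat g-g\|_\infty.$$

**(b)** *For all $t>0$ we have $\omega(\hat g_S',t)\le\omega(\hat g',2t)$. In particular,*
$$[\hat g_S]_s\le2^{s-1}[\hat g]_s\quad\text{for all } s\in(1,2].$$

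**(c)** *For every $s>1$ there is a constant $c$, depending only on $s$, such that for every increasing $g$ with $[g]_s<\infty$,*
$$\|\hat g_S'-g'\|_\infty\le c\Big(\|\hat g'-g'\|_\infty+[g]_s^{1/s}\|\hat g-g\|_\infty^{1-1/s}\Big).$$

**(d)** *Suppose that $\hat g$ is constant on no interval and that $[\hat g]_s<\infty$ for some $s\in(1,2]$. For every $\varepsilon>0$ there is a strictly increasing 1-modification $\tilde g$ of $\hat g$ with $\|\tilde g'-\hat g_S'\|_\infty+[\tilde g-\hat g_S]_s\le\varepsilon$.*

Some smoothness of $\hat g$ has to be assumed, because an increasing function is its own only $C$-modification. In the interior, one further order can be retained.

**Theorem 3.2** *Let $s\in(2,3]$ and $[\hat g]_s<\infty$. Then $\hat g_T$ is increasing, and parts (a) and (c) of Theorem 3.1 hold with $\hat g_T$ in place of $\hat g_S$. There is an absolute constant $c$ such that $[\hat g_T]_2\le c\|\hat g''\|_\infty$ and*

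$$[\hat g_T]_{s,[\eta,1-\eta]}\le c\big([\hat g]_s+\eta^{2-s}\|\hat g''\|_\infty\big)\quad\text{for all }\eta\in(0,1/2).$$

The next result gives limits that apply to every method of monotonization.

**Theorem 3.3** **(a)** *For each $s\in(1,2]$ there is a function $f$ with $0<[f]_s<\infty$ such that every 1-modification $u$ of $f$ satisfies $[u]_s\ge2^{s-1}[f]_s$.*

**(b)** *Let $C\ge1$. If $s>2$, every $C$-modification $u$ of $f(x)=(x-2\eta)^2$ satisfies*
$$[u]_{s,[\eta,1-\eta]}\ge c\,\eta^{2-s}.$$
*If $s>3$, every $C$-modification $u$ of $f(x)=(x-\frac12)^3-3\eta^2(x-\frac12)$ satisfies*
$$[u]_{s,[1/4,3/4]}\ge c\,\eta^{3-s}.$$

**(c)** *Let $s>1$, $1\le p<\infty$ and $C\ge1$. There are functions $f_\eta\in C^\infty[0,1]$, with $\|f_\eta\|_\infty+[f_\eta]_s$ bounded as $\eta\to0$, that have the following property. If $u$ is a 1-modification of $f_\eta$ and $\|u-g\|_{L^p}\le C\|f_\eta-g\|_{L^p}$ for all increasing $g$, then*
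$$[u]_{s,[1/4,3/4]}\ge c\,\eta^{-(s-1)/p}.$$

*Parts (b) and (c) hold for all sufficiently small $\eta>0$, with $c>0$ depending only on $s$ and $C$.*

Thus the factor $2^{s-1}$, the ranges $s\le2$ and $s\le3$, and the order $\eta^{2-s}$ in Theorem 3.2 are all optimal. Part (c) shows that the loss of smoothness under rearrangement and isotonic projection is forced by their being contractions in all $L^p$-norms.

The dimension matters as well. Let $f(x,y)=y(2-x)$ on $[-1,1]^2$, with the coordinatewise order. Proposition 4.1 holds with the same proof and forces every 1-modification $u$ to equal $f$ for $y\le0$. If $u$ were differentiable, then $\partial_yu(x,0)=2-x$. But $\partial_yu(x,0)=\lim_{y\downarrow0}u(x,y)/y$ would be increasing in $x$. So this polynomial has no differentiable 1-modification.

For comparison, we record what holds for the estimator (1.1). The proof adapts the order argument of Anevski and Fougères (2019, Theorem 1).

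**Theorem 3.4** *Let $k$ be a symmetric density supported in $[-1,1]$ and let $0<a_n\le1$. Let $\hat g$ be bounded and measurable with $\hat g(0)\le\hat g(1)$, and let $g$ be continuous and increasing. Then*
$$\|\hat g_{SI}-g\|_\infty\le\|\hat g-g\|_\infty+a_n.$$
*If $g''$ is bounded and $g'$ is bounded away from zero, there is a constant $c$, depending only on $g$, such that*
$$|\hat g_{SI}(z)-g(z)|\le\|\hat g-g\|_\infty+ca_n^2\quad\text{whenever } g(0)+2a_n<g(z)<g(1)-2a_n.$$
*For $\hat g(x)=g(x)=x$ one has $\|\hat g_{SI}-g\|_\infty\ge a_n\int_0^1tk(t)\,dt$.*

Hence the terms $\delta^2/a_n$ and $\delta^3/a_n^3$ in (1.2) are not needed. The term $a_n^2$, however, is valid only away from the endpoints.

We turn to applications. All bounds hold for each realization of $\hat g$, so dependence or censoring in the data plays no role. Where a modification is defined by a limit point, probabilities and expectations may be read as outer ones. By Theorem 3.1 (a), every risk bound for $\hat g$ in supremum norm holds for $\hat g_S$ with the same constant. Likewise, a confidence band $\hat g\pm c_n$ for an increasing $g$ can be recentred at $\hat g_S$ without losing coverage.

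Next let $g$ be increasing with $[g]_s<\infty$, $s>1$. Suppose that for some $h_n\to0$

$$\|\hat g^{(j)}-g^{(j)}\|_\infty=O(h_n^{s-j}),\qquad j=0,1, \tag{3.2}$$

almost surely (or in probability). By Theorem 3.1 (a) and (c), the estimator $\hat g_S$ also satisfies (3.2), even if $g'$ has zeros or $g$ has flat parts. If moreover $2<s\le3$ and $[\hat g]_s=O(1)$, then Theorem 3.2 and (3.1) give, for each fixed $\eta$,

$$\|\hat g_T''-g''\|_{[\eta,1-\eta]}=O(h_n^{s-2}).$$

For example, let $g$ be a bounded density on $\mathbb R$ that is increasing on $[0,1]$ and satisfies $[g]_{s,\mathbb R}<\infty$. Let $\hat g$ be the kernel estimator from $n$ independent observations with bandwidth $h_n=(\log n/n)^{1/(2s+1)}$. Take a compactly supported $C^\infty$-kernel whose moments of orders $1,\dots,m$ vanish. For a compactly supported kernel of bounded variation, the centred estimator is almost surely of uniform order $(\log n/(nh_n))^{1/2}=h_n^s$ (Giné and Guillou, 2002). Applied to the kernel and its first $m+1$ derivatives, and combined with the usual bias bounds, this gives (3.2) and $[\hat g]_s=O(1)$ almost surely.

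Finally, an estimator that is not differentiable can first be replaced by its Bernstein polynomial $B_d\hat g$ of degree $d$. Since $B_d$ is a contraction and $\|B_dg-g\|_\infty\le[g]_2/(8d)$, every increasing $g$ satisfies

$$\|S(B_d\hat g)-g\|_\infty\le\|\hat g-g\|_\infty+\frac{[g]_2}{8d}.$$

## 4 Proofs

The constant $c$ may change from line to line.

### 4.1 Proof of Theorem 3.1 (a) and (b).

We need two propositions. The sufficiency part of the first is the standard argument for envelope estimators; compare Daouia and Park (2013).

**Proposition 4.1** *Let $f$ be continuous. An increasing function $u$ is a 1-modification of $f$ if and only if $\underline f\le u\le\overline f$.*

**Proof of Proposition 4.1.** If $g$ is increasing and $\delta=\|f-g\|_\infty$, then $g-\delta\le\underline f\le\overline f\le g+\delta$. This gives sufficiency. Conversely, let $d=\|\overline f-f\|_\infty$ and $g=\overline f-d/2$. Then $\|f-g\|_\infty\le d/2$, so a 1-modification satisfies $u\le g+d/2=\overline f$. The lower bound is symmetric. □

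**Proposition 4.2** *For $f\in C^1[0,1]$ the function $u=S(f)$ is well defined and belongs to $C^1[0,1]$. It satisfies $\omega(u',t)\le\omega(f',2t)$ for all $t>0$, and*

$$\underline f\le u\le\overline f,\qquad 0\le u'\le\max(f',0). \tag{4.1}$$

**Proof of Proposition 4.2.** First let $f$ be regular. We may assume that it is not increasing.

*The construction is possible.* Let $r_i<\infty$ and $t=\inf\{x>r_i:f(x)>f(r_i)\}$. Since $f$ decreases strictly just after $r_i$, we have $r_i<t<\infty$ and $f(t)=f(r_i)$. By piecewise strict monotonicity, $t$ lies in a run $(l,r)$ with $l>r_i$ and $f(l)<f(r_i)<f(r)$. Hence the next run exists and $f(r_{i+1})>f(r_i)$.

If $i+2\le N$, then $f(l_{i+2})\ge f(r_i)$, since otherwise run $i+2$ would have been preferred to run $i+1$. It follows that

$$f(l_i)<f(l_{i+1})<f(r_i)<f(r_{i+1})\quad\text{for } i<N.$$

So $p_i$ and $q_i$ exist. Also $f(q_i)=f(r_i)\le f(l_{i+2})=f(p_{i+1})$, which gives (2.1).

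The first integral in (2.2) is continuous in $\sigma_i$. For $\sigma_i=r_i$ it equals $D_i$. For $\sigma_i=p_i$ we have $w(x)\le v(\min(r_i,2x-p_i))$, and since $v(r_i)=0$ the integral is at most $D_i/2$. Thus $\sigma_i$ exists, and so does $\tau_i$ by symmetry. The function $w$ is continuous, and $0\le w\le v$.

*The envelopes.* By (2.2), $\int_{p_i}^{q_i}w=D_i=f(q_i)-f(p_i)$. Hence $u=f$ outside $\bigcup_i(p_i,q_i)$. Let $x\in[p_i,q_i]\cap[0,1]$. If $x\le r_i$, then

$$u(x)\le f(p_i)+\int_{p_i}^xv=f(x)\le\overline f(x).$$

If $x\ge r_i$, then $u(x)\le f(q_i)=f(r_i)\le\overline f(x)$. In the same way, $u(x)\ge f(x)$ for $x\ge l_{i+1}$, and $u(x)\ge f(l_{i+1})\ge\underline f(x)$ for $x\le l_{i+1}$. This proves (4.1).

*The modulus of continuity.* For $x\in[l_i,r_i]\cap[0,1]$, the value $w(x)$ is the minimum of $v$ over the window $[A(x),B(x)]$, where

$$A(x)=\max(l_i,\,x-(\tau_{i-1}-x)_+),\qquad B(x)=\min(r_i,\,x+(x-\sigma_i)_+).$$

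Here $A(x)=x$ if $i=1$ and $B(x)=x$ if $i=N$, and we have used $\tau_{i-1}\le q_{i-1}\le p_i\le\sigma_i$. Both functions take values in $[0,1]$ and have Lipschitz constant at most 2. For two such points $x,x'$, each point of either window is therefore within $2|x-x'|$ of the other window. Hence

$$|w(x)-w(x')|\le\omega(v,2|x-x'|)\le\omega(f',2|x-x'|).$$

Now suppose that $x,x'\in[0,1]$ lie in no common interval $[l_i,r_i]$, and that $w(x)>w(x')$. Then $w(x)>0$, so $x$ lies in a selected run. An endpoint $e$ of this run lies between $x$ and $x'$. Since $v(e)=0$,

$$w(x)-w(x')\le v(x)-v(e)\le\omega(f',|x-x'|).$$

*General $f$.* Let $f_\nu\to f$ in $C^1$ be nonconstant polynomials. The derivatives $f_\nu'$ are uniformly bounded and equicontinuous. By the bounds just proved and the Arzelà–Ascoli theorem, $S(f_\nu)$ has a limit point in $C^1$. The envelopes of $f_\nu$ converge uniformly to those of $f$, so all inequalities pass to the limit. □

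**Proof of Theorem 3.1 (a) and (b).** Apply Propositions 4.1 and 4.2 to $f=\hat g$. □

### 4.2 Proof of Theorem 3.1 (c).

We prove the bound for every $u\in C^1[0,1]$ that satisfies (4.1) with $f=\hat g$. Put $\delta_j=\|f^{(j)}-g^{(j)}\|_\infty$ and $G=\{x:\underline f(x)<\overline f(x)\}$. Outside the closure of $G$ we have $u=f$ on a relatively open set, so $|u'-g'|\le\delta_1$ there.

For $x\in G$ there is a point $t\in[0,1]$ with $(t-x)(f(t)-f(x))<0$. Because $g$ is increasing,

$$|g(t)-g(x)|\le|(g-f)(t)-(g-f)(x)|\le\min(2\delta_0,\ |t-x|\delta_1).$$

Let $h>0$, and let $J$ be the interval of length $\min(h,|t-x|)$ that extends from $x$ towards $t$. Then $\|g-g(x)\|_J\le|g(t)-g(x)|$, and (3.1) gives

$$g'(x)\le c\big(\delta_1+\delta_0/h+h^{s-1}[g]_s\big).$$

Taking the infimum over $h$ yields

$$0\le g'\le c\big(\delta_1+[g]_s^{1/s}\delta_0^{1-1/s}\big)$$

on $G$, and by continuity on its closure. Since $0\le u'\le|f'|\le g'+\delta_1$, the assertion follows. □

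### 4.3 Proof of Theorem 3.1 (d).

Write $f=\hat g$ and $u=S(f)$. Let $J\subset[0,1]$ be a nondegenerate compact interval with rational endpoints on which $f'\ne0$, and let $t_J$ be the inverse of $f|_J$. Choose a $C^\infty$-function $\Theta$ with $\Theta(-\infty)=0$ and $0\le\Theta'\le1$, such that $\Theta'>0$ exactly on the interior of $f(J)$. Put

$$V(x)=\int_{J\cap[0,x]}\Theta'(f(t))|f'(t)|\,dt=\int_{f(J)}\Theta'(z)I\{t_J(z)\le x\}\,dz.$$

The indicator equals 1 for $z<\underline f(x)$ and 0 for $z>\overline f(x)$. Hence $\Theta(\underline f)\le V\le\Theta(\overline f)$.

As $z\mapsto z-\Theta(z)$ is increasing, the function $u_J=u-\Theta(u)+V$ is increasing and lies between the envelopes. It is strictly increasing on $J$. Moreover $[u_J]_s<\infty$, because $[u]_s$ and $[f]_s$ are finite and $V'$ vanishes at the endpoints of $J$.

Enumerate these intervals as $J_1,J_2,\dots$ and put

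$$\tilde g=u+\sum_\nu\varepsilon_\nu(u_{J_\nu}-u),$$

where the $\varepsilon_\nu>0$ are so small that $\sum_\nu\varepsilon_\nu\le1$ and

$$\sum_\nu\varepsilon_\nu\big(\|u_{J_\nu}'-u'\|_\infty+[u_{J_\nu}-u]_s\big)\le\varepsilon.$$

Then $\tilde g$ is a convex combination of increasing functions between the envelopes, so it is a 1-modification. Every nondegenerate subinterval of $[0,1]$ contains some $J_\nu$, so $\tilde g$ is strictly increasing. □

### 4.4 Proof of Theorem 3.2.

Until the last step, $f$ is a polynomial that is not increasing on $[0,1]$, extended as in Section 2. Fix $M>\|f''\|_\infty$, $L>[f]_s$ and $\eta\in(0,1/2)$. Put $\alpha=s-2$ and $\Lambda=L+M\eta^{-\alpha}$. All constants in this subsection are absolute. We first show that $f'$ and $f''$ are small wherever the partition of unity has to vary quickly.

**Proposition 4.3** *Let $y\in Y$, $\rho=\rho_y$ and $h=(\rho/\Lambda)^{1/s}$. If $x\in R_y\cap[0,1]$ and $|f(x)-y|\le2\rho$, then $f'(x)^2\le12M\rho$. If in addition $x\in[\eta,1-\eta]$, then*
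$$|f^{(j)}(x)|\le c\rho h^{-j},\qquad j=1,2.$$

**Proof of Proposition 4.3.** Write $e=e_y$. Between $x$ and $e$ we have $f'=v\ge0$, and $f'(e)=v(e)=0$. Hence

$$f'(x)^2=\Big|\int_e^x2f'f''\Big|\le2M|f(x)-f(e)|\le12M\rho.$$

Now let $x\in[\eta,1-\eta]$. If $h>\eta/2$, then $\rho=\Lambda h^s\ge Mh^2/2$, and both bounds follow from the first assertion and $|f''|\le M$.

Assume therefore that $h\le\eta/2$. Then $[x-2h,x+2h]\subset[0,1]$, and $Lh^s\le\rho$. The set $J$ of all $t$ in the closure of $R_y$ with $|f(t)-y|\le4\rho$ is an interval that contains $x$, $x_y$ and $e$. If its length is at least $h/6$, apply (3.1) to $f-y$ on a subinterval of length $h/6$ containing $x$. This gives the claim.

Otherwise $|x-x_y|<h/6$ and $|e-x_y|<h/6$. Put $P=f'(x_y)\ge0$ and $Q=f''(x_y)$. The minimizing property of $x_y$ and Taylor's formula give

$$0\le\int_{x_y}^{x_y\pm h}(f(t)-y)\,dt\le\frac{Ph^2}2\pm\frac{Qh^3}6+\rho h.$$

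Thus $|Q|h\le3P+6\rho/h$, and consequently

$$0=f'(e)\ge P-\frac{|Q|h}6-\frac\rho h\ge\frac P2-\frac{2\rho}h.$$

We obtain $P\le4\rho/h$ and $|Q|\le18\rho/h^2$. Expanding $f'$ and $f''$ around $x_y$ gives the claim at $x$. □

**Proof of Theorem 3.2.** Let $u=T(f)$.

*The envelopes.* The indicators in (2.3) equal 1 for $z<\underline f(x)$ and 0 for $z>\overline f(x)$. Since $\sum_i\phi_i=1$ on $Y$, this gives $\underline f\le u\le\overline f$.

The $i$th integral equals $\int_{\min Y}^{f(x)}\phi_i$ for $x\in R_i\cap[0,1]$. It is locally constant outside the compact subset $t_i(Y_i)$ of $R_i$. Therefore

$$u'=\psi f',\qquad \psi(x)=\sum_i\phi_i(f(x))I\{x\in R_i\},$$

where $\psi\in C^\infty[0,1]$ and $0\le\psi\le1$. As $\psi$ vanishes outside the runs, (4.1) holds.

*Derivatives of $\psi$.* By minimality of the cover, no point belongs to three of the intervals $(y_i-\rho_i,y_i+\rho_i)$. Fix $z\in\mathbb R$ and $t>0$. Those intervals for which $z\in Y_i$ and $t\le\rho_i<2t$ have length at least $2t$ and lie in $[z-6t,z+6t]$. So there are at most 12 of them. Summing over dyadic scales gives

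$$\sum_{i:\ z\in Y_i,\ \rho_i\ge t}\rho_i^{-j}\le24\,t^{-j},\qquad j=1,2. \tag{4.2}$$

Only radii $\rho_\nu\ge\rho_i$ occur in $\phi_i$. The product rule and (4.2) therefore yield $|\phi_i^{(j)}|\le c\rho_i^{-j}$.

Call $x\in[0,1]$ *active* if $x\in t_i(Y_i)$ for some $i$, and let $\rho(x)$ be the smallest radius among these indices. Near an inactive point $\psi$ vanishes. At an active point, a second use of (4.2) gives

$$|\psi'|\le c\frac{|f'|}{\rho(x)},\qquad |\psi''|\le c\Big(\frac{f'^2}{\rho(x)^2}+\frac{|f''|}{\rho(x)}\Big).$$

Since $u''=\psi f''+\psi'f'$, Proposition 4.3 shows that $\|u''\|_\infty\le cM$. For active $x\in[\eta,1-\eta]$ and $h(x)=(\rho(x)/\Lambda)^{1/s}$, it also shows that

$$|\psi^{(j)}(x)|\le c\,h(x)^{-j},\qquad |f^{(j)}(x)|\le c\Lambda h(x)^{s-j},\qquad j=1,2. \tag{4.3}$$

*The Hölder bound.* Let $\eta\le x<x'\le1-\eta$ and $t=x'-x$.

Suppose first that some active $\xi\in[x,x']$ has $h(\xi)<t$. By (4.3) and Taylor's formula at $\xi$, we have $|f''|\le c\Lambda t^\alpha$ and $|f'|\le c\Lambda t^{1+\alpha}$ on $[x,x']$. At every active $\zeta\in[x,x']$ it follows that

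$$|\psi'(\zeta)f'(\zeta)|\le c\Lambda\frac{\min(h(\zeta),t)^{1+\alpha}}{h(\zeta)}\le c\Lambda t^\alpha.$$

Hence $|u''|\le c\Lambda t^\alpha$ on all of $[x,x']$.

Suppose next that $h(\xi)\ge t$ for all active $\xi\in[x,x']$. Write

$$u''(x')-u''(x)=\psi(x')\big(f''(x')-f''(x)\big)+\int_x^{x'}\Big(\psi'(\xi)\big(f''(x)+f''(\xi)\big)+\psi''(\xi)f'(\xi)\Big)d\xi.$$

The first term is bounded by $Lt^\alpha$. The integrand vanishes at inactive points. At active points we use $|f''(x)|\le|f''(\xi)|+Lt^\alpha$ and (4.3) to bound it by

$$c\Lambda h(\xi)^{\alpha-1}+cLt^\alpha/h(\xi)\le c\Lambda t^{\alpha-1}.$$

In both cases $|u''(x')-u''(x)|\le c\Lambda t^\alpha$. The function $u$ does not depend on $M$ and $L$, so we may let them decrease to $\|f''\|_\infty$ and $[f]_s$. This proves the smoothness bounds for polynomials, the case of increasing polynomials being trivial.

*General $f$.* Let $[f]_s<\infty$. Extend $f''$ to $\mathbb R$ by constants and mollify it, which does not increase its Hölder constant. Approximate the result by a polynomial in $C^1[0,1]$ and integrate twice. This produces polynomials $f_\nu\to f$ in $C^2[0,1]$ with $\limsup_\nu[f_\nu]_s\le[f]_s$.

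By the bounds above and a diagonal argument, a subsequence of $T(f_\nu)$ converges in $C^1[0,1]$, and in $C^2$ on every compact subinterval of $(0,1)$. Define $T(f)$ as its limit. It satisfies (4.1) and both smoothness bounds. The remaining assertions follow from Proposition 4.1 and Section 4.2. □

### 4.5 Proof of Theorem 3.3.

In each part we may assume that the seminorm of $u$ in question is finite.

**(a)** The assertion is invariant under rescaling of the interval, so we work on $[-1,b+1]$ with $b$ large. Put $\alpha=s-1$, $\gamma(t)=(1-t_+^\alpha)_+$ and $D=\int_0^1\gamma$. Let $\theta$ be the symmetric tent function with support $[b/3,2b/3]$ and integral $D$. Define $f$ by

$$f(0)=0,\qquad f'(t)=\gamma(t)+\gamma(b-t)-\theta(t).$$

For large $b$, each of the three terms is bounded by 1 and has Hölder constant at most 1, and their supports are more than $2^{1/\alpha}$ apart. Hence $[f]_s=1$.

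We have $0\le f\le D$ on $[0,b]$, $f(b)=D$, and $f'=1$ outside $(0,b)$. The envelopes therefore coincide outside $(0,b)$, and $u=f$ there by Proposition 4.1. In particular, $u'(0)=u'(b)=1$.

Let $H=\max([u]_s,1)$. For $t\in[0,1]$, both $u'(t)$ and $u'(b-t)$ are at least $(1-Ht^\alpha)_+$. Since $u'\ge0$,

$$D=\int_0^bu'\ge2\int_0^1(1-Ht^\alpha)_+\,dt=2DH^{-1/\alpha}.$$

Thus $H\ge2^\alpha$, and so $[u]_s\ge2^{s-1}$.

**(b)** Test functions of this type are customary in the approximation literature cited in Section 1. The choice $g=\overline f$ shows that

$$\|u-f\|_\infty\le(C+1)\|\overline f-f\|_\infty.$$

In both examples $[f]_s=0$. Put $h=4c_m(C+1)\eta$.

For the quadratic, $\|\overline f-f\|_\infty=4\eta^2$ and $(u-f)'(\eta)\ge2\eta$. Inequality (3.1) for $u-f$ on $[\eta,\eta+h]$ gives

$$2\eta\le\eta+c_mh^{s-1}[u]_{s,[\eta,1-\eta]}.$$

For the cubic, $\|\overline f-f\|_\infty=4\eta^3$ and $(u-f)'(\frac12)\ge3\eta^2$. Inequality (3.1) on $[\frac12,\frac12+h]$ gives

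$$3\eta^2\le\eta^2+c_mh^{s-1}[u]_{s,[1/4,3/4]}.$$

Both assertions follow.

**(c)** Let $\chi_0:\mathbb R\to[0,1]$ be a $C^\infty$-function that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. Put $F(t)=t\chi_0(t)$ and $f_\eta(x)=\eta^sF((x-\frac12)/\eta)$. For $\eta\le1$ we have $\|f_\eta\|_\infty\le1$ and $[f_\eta]_s\le[F]_{s,\mathbb R}<\infty$.

The envelopes of $f_\eta$ coincide on $[0,\frac12]$. Hence $u(\frac12)=0$ and $u'(\frac12)=\eta^{s-1}$. For the increasing function $g=\min(f_\eta,0)$,

$$4^{-1/p}u(3/4)\le\|u-g\|_{L^p}\le C\|f_\eta-g\|_{L^p}\le C\eta^{s+1/p}.$$

So $0\le u\le4C\eta^{s+1/p}$ on $[\frac12,\frac34]$. Apply (3.1) to $u$ on $[\frac12,\frac12+h]$ with $h=8c_mC\eta^{1+1/p}$. This gives

$$\eta^{s-1}\le\tfrac12\eta^{s-1}+c_mh^{s-1}[u]_{s,[1/4,3/4]},$$

which proves the assertion. □

### 4.6 Proof of Theorem 3.4.

For bounded measurable $f$ with $f(0)\le f(1)$, the value $f_{SI}(z)$ is the median of $f(0)$, $f(1)$ and

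$$Q_f(z)=\sup\{y:\Psi(f)(y)\le z\}.$$

These three quantities are increasing in $f$ and commute with the addition of constants. Hence $\|\hat g_{SI}-g_{SI}\|_\infty\le\|\hat g-g\|_\infty$, and it remains to compare $g_{SI}$ with $g$.

The function $\Psi(g)$ is the continuous distribution function of $g(U)+a_nZ$, where $U$ is uniform on $[0,1]$ and $Z$ is independent of $U$ with density $k$. Since $|Z|\le1$, we have $|Q_g(z)-g(z)|\le a_n$ for $z<1$. Truncation to $[g(0),g(1)]$ does not increase this distance, and $g_{SI}(1)=g(1)$. This proves the first bound.

In the situation of the second bound, $y=Q_g(z)=g_{SI}(z)$ lies in $(g(0)+a_n,g(1)-a_n)$. By the symmetry of $k$,

$$z=\Psi(g)(y)=E\,g^{-1}(y-a_nZ)=g^{-1}(y)+O(a_n^2),$$

uniformly in $z$. As $g$ is Lipschitz, $|y-g(z)|\le ca_n^2$.

Finally, let $\hat g(x)=g(x)=x$. Then $z_n=\Psi(g)(0)=a_n\int_0^1tk(t)\,dt$, and $g_{SI}(z)=0$ for all $z<z_n$. Hence $\|g_{SI}-g\|_\infty\ge z_n$. □
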